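# Polynomial Filtering of a Scalar Ornstein–Uhlenbeck Signal: A Parity Dichotomy, and its Application to the Asymptotic Expansion of the Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar Ornstein–Uhlenbeck signal, started at zero and observed in white noise through a polynomial sensor of degree $d\ge1$. We prove that polynomial functionals of the observation path can approximate the optimal filter arbitrarily well in mean square, at a fixed time, if and only if $d=1$ or $d$ is even. For the sensor $cx+\epsilon g(x)$ with $g$ of odd degree $d\ge3$, the least error of all polynomial filters is $\exp(-\Theta(\epsilon^{-2/(d-1)}))$ as $\epsilon\to0$. Kurisaki's expansion around the Kalman–Bucy filter, truncated at an order proportional to $\epsilon^{-2/(d-1)}$, attains this bound up to the constant in the exponent.

## 1 Introduction

The optimal filter of a nonlinear system can seldom be computed exactly. Already for the cubic sensor it has no finite-dimensional realization (Hazewinkel et al. 1983). One therefore works within a tractable class of estimators, and it matters how much accuracy the class itself gives away.

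We study this for the model
$$
dX_s=aX_s\,ds+b\,dV_s,\qquad dY_s=h(X_s)\,ds+\sigma\,dW_s,\qquad X_0=Y_0=0. \tag{1.1}
$$
Here $a\in\mathbb R$, $b,\sigma>0$, $V$ and $W$ are independent scalar Wiener processes, and $h$ is a real polynomial of degree $d\ge1$. We fix $t>0$, let $\mathcal Y_t=\sigma(Y_s;s\le t)$, and write $m=E[X_t|\mathcal Y_t]$.

For $h(x)=cx+\epsilon g(x)$, Kurisaki (2025) approximates $m$ by recursively computable sums
$$
N^{[n],\epsilon}=m^{[0]}+m^{[1]}\epsilon+\cdots+m^{[n]}\epsilon^n .
$$
In his experiment with $g(x)=x^3$, the second-order sum has a larger mean squared error than the first-order one, and he repairs this by clipping the coefficients. Each $m^{[j]}$ is a polynomial functional of $Y$, and clipping destroys this property. Is it necessary to give it up, or could a better polynomial reach the optimal filter?

To make this precise, let $\mathcal P$ be the space of polynomials, of any degree, in finitely many of the variables $Y_s$, $s\le t$. Its closure $\overline{\mathcal P}$ in $L^2$ contains every finite Volterra series. Put
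$$
\Delta=\inf_{p\in\mathcal P}E[(m-p)^2]^{1/2}.
$$
Then $\Delta^2$ is the excess mean squared error that no polynomial filter can remove. Earlier work related to $\Delta$ falls into three groups.

**(i) Perturbation expansions.** Expansions for the weak cubic sensor go back to Hazewinkel (1981) and Sussmann (1982). Kurisaki (2026a) proves, for a much wider class of models than (1.1), that the remainder at each fixed order $n$ is $O(\epsilon^{n+1})$ in probability. Finite recursions for the coefficients are given in Kurisaki (2026b,c). These results keep the order fixed.

**(ii) Polynomial estimators.** Filters built from multiple integrals were studied by Mitter and Ocone (1979) and Ocone (1983). In the scalar Gaussian channel, the best polynomial estimators converge to the conditional mean when the input has a moment generating function; see Alghamdi and Calmon (2021). On path space, Chevyrev et al. (2026) prove $L^p$-density of linear signature functionals when the expected signature has infinite radius of convergence. For $d\ge3$, the observations in (1.1) are too heavy-tailed for such hypotheses.

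**(iii) The moment problem.** Krein's condition obstructs polynomial approximation on the line (Koosis 1988). For a normal variable $Z$, Berg (1988) showed that $Z^3$ is indeterminate, and that $|Z|^\alpha$ is indeterminate exactly when $\alpha>4$. This suggests that polynomials should be dense for $d=1,2,4$ only.

In continuous time the answer is different. We prove for (1.1) that $\Delta=0$ if and only if $d=1$ or $d$ is even (Theorem 3.1). In particular, polynomial filters fail for every cubic sensor and succeed for every sensor of degree six, although the latter has heavier tails.

We then determine the size of the gap for $h=cx+\epsilon g$, with $g$ of odd degree $d\ge3$ and $\epsilon$ small (Theorem 4.1). For $g(x)=x^3$ the result is
$$
e^{-\gamma_2/\epsilon}\le\Delta\le E\big[(m-N^{[n],\epsilon})^2\big]^{1/2}\le e^{-\gamma_1/\epsilon},\qquad n=\lfloor\gamma_0/\epsilon\rfloor ,
$$
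with positive constants depending on the model and on $t$. Thus the suitably truncated expansion is optimal among all polynomial filters, up to the constant in the exponent.

Section 2 collects the tools. Section 3 states the dichotomy, explains it heuristically, and proves it. Section 4 treats the expansion, and Section 5 discusses the scope of the results.

## 2 Filtering theory and polynomial functionals

Dividing $Y$ by $\sigma$, we assume $\sigma=1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2[0,t]$. The supremum norm of a path is $\|\cdot\|_\infty$, and the $L^q$-norm of a random variable is $\|\cdot\|_q$. We put $\langle z\rangle=1+|z|$. Unnumbered positive constants $C,\gamma$ may change from line to line.

Let $P_X$ be the law of $X$, and $\mathbb W$ the Wiener measure, on the continuous paths starting at zero. Let $\mathcal H=\{f\in H^1[0,t];f_0=0\}$. Define $\mathcal I(f)=\|\dot f-af\|^2/(2b^2)$ on $\mathcal H$, and $\mathcal I=\infty$ elsewhere. We use the following standard facts (Bogachev 1998).

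- **Fernique's theorem.** $E\exp(\gamma\|X\|_\infty^2)<\infty$ for some $\gamma>0$.
- **Small balls.** $P(\|X-f\|_\infty\le r)\ge\exp(-\mathcal I(f)-Cr^{-2})$ for $0<r\le1$. This combines the Cameron–Martin formula with the Brownian small ball estimate.
- **Schilder's theorem.** As $\tau\to\infty$, $X/\tau$ satisfies the large deviation principle with speed $\tau^2$ and rate $\mathcal I$, whose level sets are compact.
- **Hypercontractivity.** If $F$ is a sum of Wiener chaoses of order at most $n$, then $\|F\|_q\le(q-1)^{n/2}\|F\|_2$ for $q\ge2$.

For $v\in L^2$, let $w\oplus v$ be the path $w+\int_0^\cdot v_s\,ds$, and define
$$
\rho_{w,v}(dx)=\exp\Big(\int_0^t(h(x_s)-v_s)\,dw_s-\tfrac12\|h(x)-v\|^2\Big)P_X(dx),\qquad \Pi_{w,v}=\frac{\rho_{w,v}}{\rho_{w,v}(1)} .
$$
We take a version of $\int h(x)\,dw$ that is jointly measurable in $(x,w)$, obtained as an almost everywhere limit of Riemann sums. The following is a shifted Kallianpur–Striebel formula.

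**Proposition 2.1.** *Write $m=M(Y)$ and let $v\in L^2$. Then $\int\rho_{w,v}\,\mathbb W(dw)=P_X$, and $M(w\oplus v)=\Pi_{w,v}(x_t)$ for $\mathbb W$-almost every $w$. For every measurable functional $p$,*
$$
\|m-p(Y)\|_2^2=\int|\Pi_{w,v}(x_t)-p(w\oplus v)|^2\rho_{w,v}(1)\,\mathbb W(dw). \tag{2.1}
$$

*Proof.* Given $X=x$, the path $Y\oplus(-v)$ is a Wiener process with drift $h(x)-v$. By the Cameron–Martin formula, the joint law of $X$ and $Y\oplus(-v)$ is $\rho_{w,v}(dx)\mathbb W(dw)$. All three assertions follow. ∎

**Lemma 2.2.** *If $p$ is a finite sum of Wiener chaoses under $\mathbb W$, then $p(Y)\in\overline{\mathcal P}$.*

*Proof.* First let $p$ be a polynomial of degree at most $n$ in finitely many coordinates. Given $X$, the law of $Y$ has density $\exp(\int h(X)dw-\frac12\|h(X)\|^2)$. Only its chaoses of order at most $2n$ pair with $p^2$, so
$$
E[p(Y)^2|X]\le\|p\|_{L^4(\mathbb W)}^2\Big(\sum_{j\le2n}\|h(X)\|^{2j}/j!\Big)^{1/2}.
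$$
Hypercontractivity gives $\|p(Y)\|_2\le C_n\|p\|_{L^2(\mathbb W)}$. Such polynomials are dense in the sum of the chaoses of order at most $n$, and the law of $Y$ is absolutely continuous with respect to $\mathbb W$. ∎

## 3 Completeness of polynomial filters

### 3.1 The main theorem

**Theorem 3.1.** *Consider the model (1.1) at any time $t>0$.*

1. *If $d=1$ or $d$ is even, then $\overline{\mathcal P}=L^2(\mathcal Y_t)$. In particular, $\Delta=0$.*
2. *If $d\ge3$ is odd, then $\Delta>0$.*

For $d=1$ the process $Y$ is Gaussian, and the assertion is classical.

### 3.2 Heuristic argument

Let $d$ be odd and move the observation along a line $w\oplus z\phi$. A signal of height $|z|^{1/d}$ explains it for either sign of $z$. Forcing $h(X)$ to follow the smooth curve $z\phi$ costs about $|z|^{1-1/d}$ in log-probability. This is sublinear, so Krein's obstruction applies: limits of polynomials are entire functions of $z$ with slow growth. The filter grows sublinearly on the real line, and would therefore have to be constant.

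For even $d$, the increments of $Y$ are essentially bounded below. Hence $e^{-y}$ can be approximated over a range of length $B$ with degree only slightly above $\sqrt B$. For $d\ge6$, this approximant is still too large outside its range.

A second statistic removes the difficulty. Local averages of $dY$ measure $X^d$, while squared second differences of $Y$ measure $h'(X)^2$, essentially $X^{2d-2}$. Together they generate all high even powers of $X$. We can therefore build approximate cutoffs that are polynomials in $Y$ but behave like polynomials in $X^2$. Each cutoff multiplies the range under control by $K$ and the degree by $K^{7/4}$. Since $7/4<2$, the Gaussian tail of $X$ eventually dominates.

### 3.3 Proof for odd degree

With Section 4 in mind, we allow a family of sensors
$$
h(x)=\tau H_\tau(x/\tau),\qquad\tau\ge1, \tag{3.1}
$$
where the $H_\tau$ have odd degree $d\ge3$, uniformly bounded coefficients, and a common leading coefficient. A single sensor corresponds to $\tau=1$. Put
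$$
\beta=1-1/d,\qquad\Phi=\{\psi^d;\ \psi\in C^1[0,t],\ \psi_0=0\}.
$$
Since $d$ is odd, $\Phi$ is dense in $L^2$.

Fix $k\in L^2$ and $\phi\in\Phi$. Write $\rho_z=\rho_{w,\tau(k+z\phi)}$ and $\Pi_z=\Pi_{w,\tau(k+z\phi)}$, using fixed versions of $\int k\,dw$ and $\int\phi\,dw$. The exponent in $\rho_z$ is quadratic in $z$, with second derivative $-\tau^2\|\phi\|^2$. Hence, as measures,
$$
\rho_z\le e^{\tau^2\|\phi\|^2(z_2-z_1)^2/8}(\rho_{z_1}+\rho_{z_2})\qquad(z_1\le z\le z_2). \tag{3.2}
$$

**Lemma 3.2.** *For each $\eta>0$ there is $C$, independent of $\tau$, such that with $\mathbb W$-probability at least $1-\eta$,*
$$
\rho_z(1)\ge e^{-C\tau^2\langle z\rangle^\beta},\qquad\Pi_z(x_t^2)\le C\tau^2\langle z\rangle^\beta\qquad\text{for all }z\in\mathbb R, \tag{3.3}
$$
*and $z\mapsto\Pi_z(x_t)$ is continuous.*

*Proof.* There is $u_0$, independent of $\tau$, such that $H_\tau(x)=u$ has a unique real solution $G(u)$ for $|u|\ge u_0$. Extend $G$ linearly to $[-u_0,0]$ and $[0,u_0]$, with $G(0)=0$. For $u_0$ large,
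$$
|H_\tau(G(u))-u|\le C,\qquad|G'(u)|\le C\langle u\rangle^{-\beta}.
$$
For $j\in\mathbb Z$, the map $r\mapsto G(jr^d)$ has Lipschitz constant at most $C|j|^{1/d}$. Thus $f_j=G(j\phi)$ satisfies $\|f_j\|_\infty\le C\langle j\rangle^{1/d}$ and $\mathcal I(f_j)\le C\langle j\rangle^{2/d}\le C\langle j\rangle^\beta$.

Let $E_j=\{x;\|x-\tau f_j\|_\infty\le\langle j\rangle^{-\beta/2}\}$. The small ball bound gives $\log P_X(E_j)\ge-C\tau^2\langle j\rangle^\beta$. On the range of the paths in $E_j$ we have $|h'|\le C\langle j\rangle^\beta$. Hence, for any sufficiently large constant $C'$,
$$
\|h(x)-\tau(k+z\phi)\|\le D_j:=C'\tau\langle j\rangle^{\beta/2}\qquad(x\in E_j,\ j\le z\le j+1).
$$
For these $z$, Jensen's inequality on $E_j$ gives
$$
\log\rho_z(1)\ge\log P_X(E_j)-\tfrac12D_j^2+L_j(z),
$$
where $L_j(z)$ is the average over $E_j$ of the stochastic integral. It is affine in $z$, and is centred Gaussian with variance at most $D_j^2$. Therefore $\mathbb W(\min_{[j,j+1]}L_j<-D_j^2)\le2e^{-D_j^2/2}$. For $C'$ large these probabilities sum to less than $\eta/2$, which proves the first bound.

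Choose $\gamma$ with $Ee^{\gamma X_t^2}\le2$. By Proposition 2.1 and Markov's inequality, $\sum_j\langle j\rangle^{-2}\rho_j(e^{\gamma x_t^2})\le C$ with probability at least $1-\eta/2$. Then (3.2) gives $\rho_z(e^{\gamma x_t^2})\le e^{C\tau^2}\langle z\rangle^2$ for all $z$. The second bound follows from
$$
\gamma\,\Pi_z(x_t^2)\le\log\rho_z(e^{\gamma x_t^2})-\log\rho_z(1).
$$
Continuity follows from (3.2) and dominated convergence. ∎

The next lemma is a rescaled form of the classical logarithmic integral argument (Koosis 1988, Chapter VI).

**Lemma 3.3.** *Let $\tau_n\ge1$, $|z_n|\le1$ and $K_n\to\infty$. Let $q_n$ be polynomials and $F_n$ measurable functions on $\mathbb R$ such that $|F_n(z)|\le C\langle z\rangle^{1/2}$ and*
$$
\int|q_n(z)-F_n(z)|^2e^{-C\tau_n^2\langle z\rangle^\beta}\frac{dz}{1+z^2}\le e^{-K_n\tau_n^2}.
$$
*If $F_n(z_n+\theta/\tau_n^2)\to F(\theta)$ for every real $\theta$, and $F$ is continuous, then $F$ is constant.*

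*Proof.* Put $e_n=|q_n-F_n|$ and substitute $z=z_n+\theta/\tau_n^2$. The measure $d\theta/(1+\theta^2)$ is at most $\tau_n^2dz$. On $|z|\ge2$ it is also at most $5\tau_n^{-2}dz/(1+z^2)$. We claim that
$$
\int\log\big(1+e_n(z_n+\theta/\tau_n^2)\big)\frac{d\theta}{1+\theta^2}\to0. \tag{3.4}
$$
For fixed $L\ge2$, the region $|z|\le L$ contributes at most $C_L\tau_n^2e^{(C_L-K_n/2)\tau_n^2}\to0$. On $|z|>L$, use $\log(1+e_n)\le e_ne^{-\omega}+\omega$ with $\omega=C\tau_n^2\langle z\rangle^\beta$. This region contributes at most $o(1)+CL^{\beta-1}$. Letting $L\to\infty$ proves (3.4).

For a polynomial $q$, the function $\log^+|q|$ is subharmonic, and in each half-plane it is bounded by the Poisson integral of its boundary values. Averaging over discs of radius $L\ge1$ gives
$$
\max_{|\zeta|\le L}\log^+|q(\zeta)|\le C\int\log^+|q(\theta)|\frac{L\,d\theta}{L^2+\theta^2}, \tag{3.5}
$$
because the area integral of the Poisson kernel over $|\zeta|\le2L$ is at most $CL^3/(L^2+\theta^2)$.

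Apply this to $\tilde q_n(\zeta)=q_n(z_n+\zeta/\tau_n^2)$. By (3.4) and the bound on $F_n$, the upper limit of the right-hand side is at most $C\log(2+L)$. A subsequence therefore converges locally uniformly to an entire function of polynomial growth, that is, to a polynomial. By (3.4), this polynomial equals $F$ on $\mathbb R$. Since $|F(\theta)|\le C\langle\theta\rangle^{1/2}$, it is constant. ∎

For $p(Y)\in\mathcal P$, the map $z\mapsto p(w\oplus\tau(k+z\phi))$ is a polynomial. Define
$$
\mathcal E_p(w)=\int|\Pi_z(x_t)-p(w\oplus\tau(k+z\phi))|^2\rho_z(1)\frac{dz}{1+z^2}.
$$
Integrating (2.1) along the line gives
$$
\int\mathcal E_p\,d\mathbb W=\pi\|m-p(Y)\|_2^2. \tag{3.6}
$$

*Proof of Theorem 3.1(2).* Suppose that $\|m-p_n(Y)\|_2\le2^{-n}$ with $p_n(Y)\in\mathcal P$. Take $\tau=1$, $k=0$ and $\phi\in\Phi$. By (3.6), $\mathcal E_{p_n}\to0$ almost surely. Lemmas 3.2 and 3.3, with $z_n=0$ and $F_n(z)=\Pi_z(x_t)$, show that $\Pi_z(x_t)$ is almost surely constant in $z$. Thus $M(w\oplus\phi)=M(w)$ almost surely.

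By the Cameron–Martin formula, $\arctan M-\int\arctan M\,d\mathbb W$ is orthogonal to $\exp(\int\phi\,dw)$ for every $\phi\in\Phi$. These exponentials are total in $L^2(\mathbb W)$. Hence $m$ is constant, and $m=EX_t=0$.

So $X_t$ is orthogonal to the product of the increments of $Y$ over any disjoint intervals $I_1,\dots,I_n$. Conditioning on $X$ gives $E[X_t\prod_i\int_{I_i}h(X_s)ds]=0$. Dividing by the lengths and shrinking the intervals to $t$, we obtain $E[X_th(X_t)^n]=0$ for every $n$.

For odd $n$, the function $xh(x)^n$ has constant sign outside a compact interval independent of $n$. If $|h|\le B$ on that interval, it contributes $O(B^n)$ to the expectation. Its complement contributes at least $\gamma(2B)^n$ in absolute value. This is a contradiction for large odd $n$. ∎

### 3.4 Proof for even degree

Replacing $Y$ by $-Y$ if necessary and rescaling $X$, we assume that $h$ is monic. In particular, $h$ is bounded below. We write $Y_I$ and $W_I$ for increments over an interval $I$. It suffices to show that
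$$
F_\theta:=\exp\Big(-\int_0^t\theta_s\,dY_s\Big)\in\overline{\mathcal P} \tag{3.7}
$$
for every dyadic step function $\theta$ with values in $[0,1]$.

Indeed, let $\psi\in L^2(\mathcal Y_t)$ be orthogonal to all $F_\theta$. For a dyadic partition, $E[\psi\exp(-\sum\theta_IY_I)]$ is holomorphic on $\{\operatorname{Re}\theta_I>0\}$, so it vanishes there. Fourier uniqueness gives $E[\psi|(Y_I)_I]=0$, and martingale convergence gives $\psi=0$.

**Degrees two and four.** Here the classical argument for the half-line applies. Let $Z=Y_I$ and $2\le q<\infty$, and let $\psi\in L^{q/(q-1)}$ annihilate the polynomials in $Z$. We have
$$
\sqrt{|Z|}\le C(1+\|X\|_\infty^2+\|W\|_\infty),\qquad Z^-\le C+|W_I|.
$$
So $\zeta\mapsto E[\psi\cos(\zeta\sqrt Z)]$ is holomorphic in a strip around $\mathbb R$. Its Taylor series at zero vanishes, hence so does the function. Averaging over $\zeta\sim N(0,2\theta_I)$ gives $E[\psi e^{-\theta_IZ}]=0$. Thus each factor of $F_\theta$ is a limit of polynomials in every $L^q$. Hölder's inequality gives (3.7), as in Petersen (1982).

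From now on, $d\ge6$.

**Lemma 3.4.** *There is $C_0$, depending only on $d$, such that for each integer $K\ge2$ some real polynomial $Q$ satisfies $|Q(u,v)|\le(2+|u|+|v|)^{C_0K}$, $Q(0,0)=7/8$, and*
$$
\tfrac18\le Q(x^d,x^{2d-2})\le\tfrac78\quad(|x|\le1),\qquad Q(x^d,x^{2d-2})\le\tfrac15\quad(1/K\le|x|\le1).
$$

*Proof.* Let $n=4dK+1$ and $\varphi(x)=\sin(n\arcsin x)/(nx)$. This is an even polynomial with $\varphi(0)=1$ and $|\varphi(x)|\le\min(1,1/(n|x|))$ on $[-1,1]$. Put
$$
q=\tfrac78-\tfrac34(1-\varphi^2)^{d^2}.
$$
Then $\frac18\le q\le\frac78$ on $[-1,1]$, and $q\le\frac18+\frac34d^2\varphi^2\le\frac15$ for $1/K\le|x|\le1$. Its degree is at most $CK$, and the absolute values of its coefficients sum to at most $C^K$.

Every nonconstant monomial of $q$ is $x^{2j}$ with $j\ge d^2$. Since $d/2$ and $d-1$ are coprime, it equals $(x^d)^{j_1}(x^{2d-2})^{j_2}$ for some integers $j_1,j_2\ge0$. Replace it by $u^{j_1}v^{j_2}$. ∎

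We sharpen $Q$ by the standard device of majority amplification. Let
$$
A_n(p)=\sum_{j>n}\binom{2n+1}{j}p^j(1-p)^{2n+1-j}.
$$
This polynomial maps $[0,1]$ into itself, and $|A_n(p)|\le(1+2|p|)^{2n+1}$ on $\mathbb R$. Hoeffding's inequality gives $A_n\le e^{-n/4}$ on $[0,\frac14]$ and $A_n\ge1-e^{-n/4}$ on $[\frac34,1]$.

Divide $[0,t]$ into dyadic cells of length $\ell$. We shall let $\ell\to0$, and all statements below are for $\ell$ small enough. With $K$ to be chosen, define for $i\ge0$
$$
R=\ell^{-1/(d-3)},\quad\eta=R^{-1/8},\quad R_i=K^iR,\quad n_i=\lceil R_i^{7/4}\rceil,\quad N_i=\lceil\eta R_i^2\rceil .
$$
Note that $\ell\le R^{-3}$ and $\ell R^d=R^3$.

Fix a cell $I=[s,s+\ell]$ and write $x=X_s$. At level $i$, put $\lambda=\ell/(2N_i)$ and $s_j=s+2j\lambda$ for $0\le j<N_i$. Our two statistics are
$$
u=\frac{Y_I}{\ell},\qquad v_i=\frac{3}{2d^2b^2\lambda^3N_i}\sum_j(Y_{s_j+2\lambda}-2Y_{s_j+\lambda}+Y_{s_j})^2 .
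$$

**Lemma 3.5.** *There are variables $\Xi_i\ge0$, depending only on the increments of $(V,W)$ over $I$, such that $E\exp(\gamma N_i\Xi_i^2)\le2$, $|W_I|\le R^{-1/2}\Xi_0$, and*
$$
\frac{|u-x^d|}{R_i^d}+\frac{\big|\sqrt{v_i}-|x|^{d-1}\big|}{R_i^{d-1}}\le C(\eta+\Xi_i)(1+\Xi_i)^d\Big(1+\frac{|x|}{R_i}\Big)^d. \tag{3.8}
$$
*The constants do not depend on $K$, $i$, $\ell$ or $I$.*

*Proof.* Let $\omega=\sup_{r\in I}(|V_r-V_s|+|W_r-W_s|)$. Let $\sqrt\lambda\,\Gamma_j$ be the same quantity for the interval $[s_j,s_j+2\lambda]$. The variables
$$
G_j=(2\lambda^3/3)^{-1/2}\int_0^\lambda(V_{s_j+\lambda+r}-V_{s_j+r})\,dr
$$
are independent and standard normal. Write $|G|$ and $|\Gamma|$ for root mean squares over $j$. Choose absolute constants $\gamma_*,C_*$ with $Ee^{\gamma_*\Gamma_j^2}\le e^{\gamma_*C_*^2}$, and put
$$
\Xi_i=\big||G|-1\big|+(|\Gamma|-C_*)^++\omega/\sqrt{\ell N_i}.
$$
By Chernoff bounds and the reflection principle, each term exceeds $r$ with probability at most $Ce^{-\gamma N_ir^2}$. This gives the exponential moment. Also $\omega\le\sqrt\ell R_i\Xi_i$, which gives the bound on $W_I$.

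Let $B=(R_i+|x|)(1+\Xi_i)$. Solving the equation for $X$ gives $1+\sup_I|X-x|\le C(1+\ell|x|+\omega)\le C\eta B$. So on the range of $X$ over $I$,
$$
|h-x^d|\le C\eta B^d,\qquad|h'-d\,x^{d-1}|\le C\eta B^{d-1}.
$$
Together with $|W_I|/\ell\le\eta R_i^d\Xi_i$, the first inequality gives the estimate for $u$.

The $j$-th second difference of $Y$ is $\int_0^\lambda\{h(X_{s_j+\lambda+r})-h(X_{s_j+r})\}dr$ plus that of $W$. Use the mean value theorem and $X_{r+\lambda}-X_r=b(V_{r+\lambda}-V_r)+O(\lambda B)$. After division by $db(2\lambda^3/3)^{1/2}$, the second difference equals
$$
x^{d-1}G_j+O\big(\eta B^{d-1}\Gamma_j+\sqrt\lambda B^d+\lambda^{-1}\Gamma_j\big).
$$
Our parameters satisfy $\sqrt\lambda R_i\le\eta$ and $\lambda^{-1}\le4\eta R_i^2R^{d-3}\le4\eta R_i^{d-1}$. Take root mean squares and use $|\Gamma|\le C_*+\Xi_i$. ∎

*Proof of (3.7) for $d\ge6$.*

**Step 1: the polynomials.** We use Bernstein's theorem (Trefethen 2013, Theorem 8.2). If a function is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$, then it is within $2B\varrho^{-n}/(\varrho-1)$ of a polynomial of degree at most $n$ on $[-1,1]$.

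Rescale this interval to $[-1,2R^3]$ and take $\varrho=1+R^{-3/2}$. The ellipse then lies in $\{\operatorname{Re}y\ge-2\}$. We obtain a polynomial $T_I$ of degree at most $n_0$ with
$$
|T_I(y)-e^{-\theta_Iy}|\le CR^{3/2}e^{-R^{1/4}/2}\le\ell^2\qquad(-1\le y\le2R^3).
$$
Chebyshev's growth bound gives $|T_I(y)|\le\{C(1+|y|/R^3)\}^{n_0}$ on $\mathbb R$. Put
$$
\chi_0=T_I(Y_I)e^{\theta_IW_I},\qquad\chi_i=A_{n_i}\big(Q(u/R_i^d,\ v_i/R_i^{2d-2})\big)\quad(i\ge1).
$$
Choose $k\ge1$ with $R_k^{-1/4}\le\ell^2$, and define
$$
p_\ell=\prod_IT_I(Y_I)\chi_1\cdots\chi_k=e^{-\int\theta\,dW}\prod_I\chi_0\chi_1\cdots\chi_k ,
$$
where the $\chi_i$ depend on the cell. The first expression shows that $p_\ell\in\mathcal P$.

**Step 2: the constants.** By Lemmas 3.4 and 3.5, there is $C_1$ independent of $K$ such that
$$
\log|\chi_i|\le C_1Kn_i\{\log(2+|x|/R_i)+\Xi_i\}\qquad(i\ge0). \tag{3.9}
$$
Since $n_i\le2K^{-7(j-i)/4}n_j$ for $i<j$, we can fix $K$ so large that, for every $j\ge1$,
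$$
C_1K\sum_{i<j}n_i\{\log(2+K^{j-i})+1\}\le CK^{-3/4}(\log K)\,n_j\le n_j/4 . \tag{3.10}
$$
By (3.8) and the uniform continuity of $Q$ on compact sets, we can next fix $\delta\in(0,1)$ such that the following hold whenever $\Xi_i\le\delta$ and $|x|\le R_i$.

- (a) If $i\ge1$, then $0\le\chi_i\le1$. Moreover, $\chi_i\le e^{-n_i/4}$ if $|x|\ge R_{i-1}$, and $\chi_i\ge1-e^{-n_i/4}$ if $|x|\le\delta R_i$.
- (b) If $i=0$, then $-1\le Y_I\le2R^3$ and $|\chi_0|\le e^{C\ell}$.

For (b) we also use $Y_I-W_I\ge\ell\min h$ and $|W_I|\le R^{-1/2}$. From now on, constants may depend on $K$ and $\delta$.

**Step 3: the bound on one cell.** Let $\Theta_I=\sum_{i\ge0}n_i\Xi_i^21_{\{\Xi_i>\delta\}}$. We claim that
$$
\log|\chi_0\cdots\chi_k|\le C(\ell+\Theta_I+\ell^2x^2). \tag{3.11}
$$
Let $j\ge0$ be the least index with $|x|\le R_j$. A factor with $i\ge j$ and $\Xi_i\le\delta$ is controlled by (a) or (b). A factor with $i\ge j$ and $\Xi_i>\delta$ contributes at most $Cn_i\Xi_i^2$, by (3.9). This settles the case $j=0$.

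If $j\ge1$, the factors with $i<j$ contribute at most $n_j/4+C\Theta_I$, by (3.9) and (3.10). The term $n_j/4$ is absorbed in one of three ways.

- If $j\le k$ and $\Xi_j\le\delta$, it is cancelled by $\chi_j\le e^{-n_j/4}$.
- If $j\le k$ and $\Xi_j>\delta$, it is at most $C\Theta_I$.
- If $j>k$, then $|x|>R_{j-1}\ge R_k$, so $n_j\le2(K|x|)^{7/4}\le C\ell^2x^2$.

This proves (3.11).

**Step 4: convergence.** Multiplying over the cells gives
$$
|p_\ell|\le\exp\Big(-\int\theta\,dW+C+C\sum_I\Theta_I+C\ell\|X\|_\infty^2\Big).
$$
Fix $q>0$. Since $\sum_in_i/N_i\le C\eta\to0$, Jensen's inequality and Lemma 3.5 give $Ee^{2q\Theta_I}\le2$ for small $\ell$. Also
$$
P(\Theta_I>0)\le2\sum_ie^{-\gamma\delta^2N_i}=o(\ell^2).
$$
The Cauchy–Schwarz inequality gives $Ee^{q\Theta_I}=1+o(\ell)$. The $\Theta_I$ are independent, so $E\exp(q\sum_I\Theta_I)\to1$. By Hölder's inequality and Fernique's theorem, $p_\ell$ stays bounded in $L^4$ as $\ell\to0$.

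With probability tending to one, all $\Theta_I$ vanish, $\|X\|_\infty\le\delta R$, and $\max_I|Y_I|\le1$. On this event, (a) and (b) show that the factor of each cell in the first expression for $p_\ell$ is $e^{-\theta_IY_I}(1+O(\ell^2))$. Thus $p_\ell\to F_\theta$ in probability, and hence in $L^2$. This proves (3.7) and completes the proof of Theorem 3.1. ∎

## 4 Application to the asymptotic expansion

### 4.1 The expansion and its optimality

Let $h(x)=cx+\epsilon g(x)$, where $c\in\mathbb R$, $\epsilon>0$, and $g$ has degree $d\ge2$ and leading coefficient $g_d$. We first recall the coefficients of Kurisaki (2025, Section 4.2).

For a continuous path $y$ starting at zero and a continuous semimartingale $G$, put $\int G\,dy=G_ty_t-\int y\,dG$. Let $\xi$ be the centred Gaussian process whose law is proportional to $e^{-c^2\|x\|^2/2}P_X(dx)$. This is the smoothing error in Theorem 3.2 of Kurisaki (2025). It solves $d\xi_s=\alpha(s)\xi_sds+b\,d\tilde V_s$, $\xi_0=0$, with a continuous deterministic $\alpha$. Its Cameron–Martin space is $\mathcal H$, with inner product given by $(f,f)=2\mathcal I(f)+c^2\|f\|^2$. Define
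$$
\Psi_\zeta(x)=\int_0^t(cx+\zeta g(x))\,dy-\int_0^t\big(c\zeta xg(x)+\tfrac12\zeta^2g(x)^2\big)ds .
$$
Write $E_\xi$ for expectation over $\xi$ with $y$ frozen. The Kallianpur–Striebel formula reads
$$
m=\frac{E_\xi[\xi_te^{\Psi_\epsilon(\xi)}]}{E_\xi[e^{\Psi_\epsilon(\xi)}]}\bigg|_{y=Y}. \tag{4.1}
$$
Replace $\epsilon$ by $\zeta$, expand $e^{\Psi_\zeta-\Psi_0}$ under both expectations, and divide the two formal series. The result is $\sum_jm^{[j]}\zeta^j$.

The weight $e^{\Psi_0}$ shifts $\xi$ by the linear smoother $\mu$, which is linear in $y$. Each $m^{[j]}$ is therefore a polynomial in $\xi$-averages of finite chaoses of $(\xi,y)$. It is a finite chaos in $y$, and Lemma 2.2 gives $N^{[n],\epsilon}\in\overline{\mathcal P}$.

The same holds for any polynomial in finitely many $m^{[j]}$. By Theorem 3.1, if $d$ is odd, no sequence of such polynomials converges to $m$ in $L^2$, for any $\epsilon>0$. The next theorem measures the obstruction.

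**Theorem 4.1.** *Let $\tau=\epsilon^{-1/(d-1)}$. There are positive constants $\gamma_0,\gamma_1,\gamma_2,\epsilon_0$, depending on $a,b,c,\sigma,g,t$, such that the following hold for $0<\epsilon<\epsilon_0$.*

1. *If $d\ge3$ is odd, then $\Delta\ge e^{-\gamma_2\tau^2}$.*
2. *For every $d\ge2$ and $n=\lfloor\gamma_0\tau^2\rfloor$, we have $\Delta\le\|m-N^{[n],\epsilon}\|_2\le e^{-\gamma_1\tau^2}$.*

### 4.2 Proof of the lower bound

We shall find observations of size $\tau$ that have several equally good explanations. There the filter switches between them faster than Lemma 3.3 permits.

Let $d\ge3$ be odd. The sensor has the form (3.1), with
$$
H_\tau(x)=cx+\tau^{-d}g(\tau x)\longrightarrow H(x)=cx+g_dx^d .
$$
For $k\in L^2$, define $S_k(x)=\mathcal I(x)+\frac12\|H(x)-k\|^2$. It has compact level sets, so it attains its minimum.

**Lemma 4.2.** *There is $k\in L^2$ for which $S_k$ has finitely many minimizers, and at least two. Distinct minimizers have distinct endpoints $x_t$ and distinct images $H(x)\in L^2$.*

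*Proof.* For non-uniqueness we use a convexity argument familiar from the theory of Chebyshev sets (Asplund 1969). Suppose that every $S_k$ has a unique minimizer $x^k$. By compactness, $x^k$ is continuous in $k$. So the convex function
$$
\Lambda(k)=\max_x\{\langle k,H(x)\rangle-S_0(x)\}
$$
is differentiable, with gradient $H(x^k)$.

Take $f^1,f^2\in\mathcal H$, and put $\bar u=\frac12(H(f^1)+H(f^2))$ and $\bar S=\frac12(S_0(f^1)+S_0(f^2))$. For $\eta>0$, let $k$ minimize $\Lambda(k)-\langle k,\bar u\rangle+\frac\eta2\|k\|^2$. Then $H(x^k)=\bar u-\eta k$. Comparing $x^k$ with $f^1$ and $f^2$ and averaging gives
$$
S_0(x^k)+\eta\|k\|^2\le\bar S .
$$
Let $\eta\to0$. By compactness, there is $x\in\mathcal H$ with $H(x)=\bar u$ and $S_0(x)\le\bar S$.

Let $L=\max\{|H'(y)|;|H(y)|\le1\}$, and choose $A$ such that $|H'|\ge2L$ on $[A-1,A+1]$. On $[t/2,t]$ take
$$
f^1_s=A+n^{-1}\sin(n^2(s-t/2)),\qquad f^2_s=-A,
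$$
and take both functions linear on $[0,t/2]$. Since $H$ is odd, $|\bar u|\le1$ on $[t/2,t]$ for large $n$. Differentiating $H(x)=\bar u$ gives $|\dot x|\ge|\dot f^1|$ almost everywhere on that interval. Hence $S_0(x)\ge(1-o(1))S_0(f^1)\to\infty$. This contradicts $\bar S=\frac12S_0(f^1)+O(1)$, so some $S_k$ has at least two minimizers.

Every minimizer solves the Euler–Lagrange system
$$
\dot x=ax+b^2p,\qquad\dot p=-ap+(H(x)-k)H'(x),\qquad p_t=0 ,
$$
and is therefore determined by $x_t$. Two minimizers with the same image agree near $s=0$, because $H$ is injective near zero. By uniqueness for the system, they agree everywhere.

Finally, let $D$ be the open set of $y\in\mathbb R$ for which the solution with $x_t=y$ exists on $[0,t]$. Its initial value and the integral defining $S_k$ are real-analytic functions of $y\in D$. The endpoints of the minimizers form a compact set $E\subset D$. If $E$ were infinite, the identity theorem would show that it contains a component of $D$. That component would be a bounded interval whose endpoints lie in $E\subset D$, which is impossible. ∎

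We next need a large deviation estimate for the filter, of the type going back to Hijab (1984).

**Lemma 4.3.** *Let $k\in L^2$ and $\eta>0$. Let $A$ be closed and $B$ open, with $\inf_AS_k$ and $\inf_BS_k$ finite. With $\mathbb W$-probability tending to one as $\tau\to\infty$,*
$$
\tau^{-2}\log\rho_{w,\tau k}(\tau A)\le-\inf_AS_k+\eta,\qquad\tau^{-2}\log\rho_{w,\tau k}(\tau B)\ge-\inf_BS_k-\eta .
$$

*Proof.* Fix a path $f$ and $\delta>0$, and put $e=H(f)-k$. Take an open ball $O$ around $f$ on which $\|H_\tau(x)-H(f)\|\le\delta$ for large $\tau$.

Average $\exp(\tau\int(H_\tau(x)-H(f))dw)$ over the law of $X/\tau$ conditioned on $O$. This average has $\mathbb W$-mean at most $e^{\tau^2\delta^2/2}$. By Jensen's inequality, its logarithm is bounded below by a centred Gaussian variable of variance at most $\tau^2\delta^2$. Also $\tau\int e\,dw=o(\tau^2)$. So, with probability tending to one,
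$$
\Big|\tau^{-2}\log\frac{\rho_{w,\tau k}(\tau O)}{P_X(\tau O)}+\tfrac12\|e\|^2\Big|\le\delta\|e\|+2\delta^2 .
$$
Schilder's theorem now gives the lower bound.

For the upper bound, take $L>\inf_AS_k+1$. Cover the compact set $A\cap\{\mathcal I\le L\}$ by finitely many such balls with centres $f$ in that set. Choose them so small that the last error is below $\eta/3$ and $\mathcal I\ge\mathcal I(f)-\eta/3$ on their closures. Schilder's theorem bounds the mass of each ball. The uncovered part $A'$ of $A$ is closed, and $\int\rho_{w,\tau k}(\tau A')\,d\mathbb W=P_X(\tau A')\le e^{-(L-o(1))\tau^2}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 4.1(1).* If the assertion fails, there are $\tau=\tau_n\to\infty$, $K_n\to\infty$ and polynomials $p_n$ with $\|m-p_n(Y)\|_2\le e^{-K_n\tau^2}$.

Take $k$ from Lemma 4.2, with minimizers $x^1,\dots,x^r$ and minimum $S^*$. By density of $\Phi$, choose $\phi\in\Phi$ so that the numbers $u_i=\langle\phi,H(x^i)\rangle$ are distinct, say $u_1<\dots<u_r$. Let $B_i^\delta$ be the open ball of radius $\delta$ around $x^i$, and $A^\delta$ the complement of the union of these balls. Let $\bar\rho_z,\bar\Pi_z$ be the images of $\rho_z,\Pi_z$ under $x\mapsto x/\tau$.

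Along a subsequence, the bounds of Lemma 4.3 hold almost surely in the limit, for these sets with rational $\delta$ and for the data $k+z\phi$ with rational $z$. By Lemma 3.2 and (3.6), for each $n$ the event
$$
\{\text{(3.3) holds, and }\mathcal E_{p_n}\le4\pi e^{-2K_n\tau^2}\}
$$
has probability at least $1/2$. So some $w$ satisfies the limiting bounds and lies in infinitely many of these events. Fix this $w$ and pass to the corresponding subsequence.

Let $z_n'\to0$ be any sequence. Apply (3.2) on a small interval with rational endpoints, and note that $\inf_{A^\delta}S_{k+z\phi}$ is continuous in $z$. This gives
$$
\limsup_n\tau^{-2}\log\bar\rho_{z_n'}(A^\delta)\le-\inf_{A^\delta}S_k<-S^* .
$$
On each ball, $\log(d\bar\rho_z/d\bar\rho_0)=O(\tau^2|z|)$ for $|z|\le1$. Hence $\tau^{-2}\log\bar\rho_{z_n'}(B_i^\delta)\to-S^*$. It follows that
$$
\bar\Pi_{z_n'}(A^\delta)\to0\qquad\text{for every }\delta>0. \tag{4.2}
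$$

The measure $\bar\Pi_z$ is proportional to $\exp(\tau^2z\langle\phi,H_\tau(x)\rangle)\bar\Pi_0(dx)$. Fix a small rational $\delta$. For large $n$, the function
$$
z\longmapsto\log\frac{\bar\rho_z(B_2^\delta\cup\dots\cup B_r^\delta)}{\bar\rho_z(B_1^\delta)}
$$
has derivative at least $\tau^2(u_2-u_1)/2$. Its value at zero is $o(\tau^2)$, so it vanishes at some $z_n\to0$. By (4.2), along a further subsequence $\bar\Pi_{z_n}$ converges weakly to $\sum_i\pi_i\delta_{x^i}$, with $\pi_1=1/2$.

Put $F_n(z)=\bar\Pi_z(x_t)$. Apply (4.2) to $z_n+\theta/\tau^2$, and use the second moment bound in (3.3). For every $\theta\in\mathbb R$ we obtain
$$
F_n(z_n+\theta/\tau^2)\to F(\theta)=\frac{\sum_i\pi_ie^{\theta u_i}x^i_t}{\sum_i\pi_ie^{\theta u_i}} .
$$
Lemma 3.3, with $q_n(z)=\tau^{-1}p_n(w\oplus\tau(k+z\phi))$, shows that $F$ is constant. But $F(-\infty)=x^1_t$, while $F(+\infty)=x^i_t$ for some $i\ne1$. These endpoints differ by Lemma 4.2, a contradiction. ∎

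### 4.3 Proof of the upper bound

Here $d\ge2$ is arbitrary. We recentre (4.1) at a saddle point, as in Laplace's method. Fix a path $y$ and a number $R\ge1+\|y\|_\infty$. Let $\zeta$ range over the complex disc $|\zeta|<\kappa R^{1-d}$, where $\kappa\in(0,1)$ is a small constant. In Steps 1 and 2, the constants $C$ do not depend on $\kappa$, $R$ or $y$.

**Step 1: the coefficients.** Extend $(\cdot,\cdot)$ bilinearly to complex paths, and consider the equation $(f,\cdot)=\Psi_\zeta'(f)$ on $\mathcal H$. It has the form
$$
f=\mu+\zeta G_1(f)+\zeta^2G_2(f),
$$
with polynomial maps $G_1,G_2$.

We have $|\int G\,dy|\le CR\|G\|_{H^1}$ for deterministic $G$, and $H^1$ is an algebra. Thus $\|\mu\|_{H^1}\le C'R$ for some $C'\ge1$. On the ball of radius $2C'R$, the maps $G_1,G_2$ are bounded by $CR^d$ and $CR^{2d-1}$, with Lipschitz constants $CR^{d-1}$ and $CR^{2d-2}$. For small $\kappa$, the contraction principle gives a solution $f^\zeta$ with $\|f^\zeta\|_{H^1}\le CR$. It is holomorphic in $\zeta$ and real for real $\zeta$.

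The Wiener integrals $(f^\zeta,\xi)$ and $\Psi_\zeta'(f^\zeta)\xi$ agree on $\mathcal H$, hence almost surely. Define
$$
U_\zeta(\xi)=\Psi_\zeta(f^\zeta+\xi)-\Psi_\zeta(f^\zeta)-\Psi_\zeta'(f^\zeta)\xi .
$$
Then $U_0=0$. The part of $U_\zeta$ of degree $j$ in $\xi$, where $2\le j\le2d$, has $L^2$-norm at most
$$
C(|\zeta|R^{d+1-j}+|\zeta|^2R^{2d-j})\le C\kappa R^{2-j}.
$$
By hypercontractivity, $\|U_\zeta\|_q\le C\kappa q$ for $2\le q\le4R^2$. Put $L=\lfloor R^2\rfloor$. The Cauchy–Schwarz inequality and $l^l\le e^ll!$ give
$$
E_\xi\big[(1+|\xi_t|)|U_\zeta|^l\big]/l!\le(C\kappa)^l\qquad(1\le l\le L+1). \tag{4.3}
$$
Let $e_L(u)=\sum_{l\le L}u^l/l!$ and
$$
\mathcal M(\zeta)=f^\zeta_t+\frac{E_\xi[\xi_te_L(U_\zeta)]}{E_\xi[e_L(U_\zeta)]}.
$$
For small $\kappa$, (4.3) shows that the denominator is within $1/4$ of one. So $\mathcal M$ is holomorphic on the disc and bounded by $CR$.

The Taylor coefficients of $\mathcal M$ up to order $L$ are the $m^{[j]}$. To see this, replace $e^{\Psi_\zeta-\Psi_0}$ in their definition by its Taylor polynomial of order $L$ in $\zeta$. For real $\zeta$, make the Cameron–Martin shift $\xi\mapsto f^\zeta+\xi$. The integrands are polynomial functionals times exponentials of Wiener integrals, so they can be expanded in $\zeta$ under the expectation. Since $U_0=0$, modulo $\zeta^{L+1}$ the two expectations become
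$$
e^{\Psi_\zeta(f^\zeta)-(f^\zeta,f^\zeta)/2}\,E_\xi\big[(f^\zeta_t+\xi_t)^ie_L(U_\zeta)\big],\qquad i=1,0 .
$$
Their quotient is $\mathcal M$, as claimed.

Cauchy's inequality, applied with $R=1+\|y\|_\infty+\sqrt j$, now gives
$$
|m^{[j]}|\le C\kappa^{-j}(1+\|Y\|_\infty+\sqrt j)^{(d-1)j+1}. \tag{4.4}
$$

**Step 2: comparison with the filter.** Take instead $R=(\kappa/(2\epsilon))^{1/(d-1)}$, which is proportional to $\tau$. Then $\epsilon$ is half the radius of the disc. On the event $\{1+\|Y\|_\infty\le R\}$, Cauchy's inequality gives
$$
|\mathcal M(\epsilon)-N^{[n],\epsilon}|\le CR\,2^{-n}\qquad(n\le L). \tag{4.5}
$$
Write $f=f^\epsilon$ and $U=U_\epsilon$. On this event, the conditional law of $X-f$ given $\mathcal Y_t$ has density $e^U/E_\xi e^U$ with respect to the law of $\xi$. For real $U$,
$$
|e^U-e_L(U)|\le e^L|U|^{L+1}/(L+1)!+e^U1_{\{U>L\}} .
$$
Put $r=E[(1+|X_t-f_t|)1_{\{U(X-f)>L\}}|\mathcal Y_t]$. For small $\kappa$, (4.3) yields
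$$
\big|E_\xi[\xi_t^i(e^U-e_L(U))]\big|\le e^{-L}+rE_\xi e^U\qquad(i=0,1).
$$
If $r\le1/8$ and $L$ is large, it follows that $1/4\le E_\xi e^U\le2$ and
$$
|m-\mathcal M(\epsilon)|\le C(e^{-L}+r). \tag{4.6}
$$

To bound $r$, fix a small $\delta>0$ and let $\mathcal G$ be the event
$$
\|X\|_\infty+\|W\|_\infty\le\delta R,\qquad\Big\|\int_0^\cdot X\,dW\Big\|_\infty\le R^2,\qquad\Big|\int_0^tg(X)\,dW\Big|\le R^{d+1}.
$$
Fernique's theorem and Gaussian tail bounds conditional on $X$ give $P(\mathcal G^c)\le Ce^{-\gamma R^2}$. On $\mathcal G$ we have $|h(X)|\le C\delta R$ for large $R$, and hence $1+\|Y\|_\infty\le R$. With $Z=\int_0^\cdot X\,dY$, we also have $\|Z\|_\infty\le CR^2$ and $|\int g(X)dY|\le CR^{d+1}$.

The part of $U(X-f)$ involving $dY$ is
$$
\epsilon\int g(X)\,dY+\epsilon\int\{fg'(f)-g(f)\}\,dY-\epsilon\int g'(f)\,dZ .
$$
Integrate the last two terms by parts, and bound the Lebesgue integrals in $U$ directly. On $\mathcal G$ this gives
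$$
|U(X-f)|\le C(\epsilon R^{d+1}+\epsilon^2R^{2d})\le C\kappa R^2\le L
$$
for small $\kappa$. We now fix $\kappa$.

It follows that $E[r\,;1+\|Y\|_\infty\le R]\le CR\,P(\mathcal G^c)^{1/2}$. By Markov's inequality, (4.5) and (4.6), outside an event of probability at most $Ce^{-\gamma\tau^2}$ we have
$$
|m-N^{[n],\epsilon}|\le C\tau2^{-n}+Ce^{-\gamma\tau^2}\qquad(n\le L). \tag{4.7}
$$

**Step 3: the exceptional event.** For $1\le q\le4d\tau^2$, the $L^q$-norm of $\|Y\|_\infty$ is at most $C(\sqrt q+\epsilon q^{d/2})\le C\sqrt q$. So (4.4) gives
$$
\epsilon^j\|m^{[j]}\|_4\le C\sqrt j\,(Cj/\tau^2)^{(d-1)j/2}\qquad(1\le j\le\tau^2).
$$
Choose $\gamma_0$ small and $n=\lfloor\gamma_0\tau^2\rfloor$. Then $n\le L$, and $\|N^{[n],\epsilon}\|_4\le C$ uniformly in small $\epsilon$. Also $\|m\|_4\le\|X_t\|_4$. By Hölder's inequality, the exceptional event contributes at most $Ce^{-\gamma\tau^2/4}$ to the $L^2$-error. Together with (4.7), this proves Theorem 4.1(2). ∎

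## 5 Discussion

For a perturbation of odd degree $d\ge3$, the gap $\Delta$ cannot be removed by raising the order of the expansion, refitting its weights, or adding products of its coefficients. A method that converges in mean square at fixed $\epsilon$ must use a non-polynomial operation. The clipping in Kurisaki (2025) is such an operation, although we make no claim that it converges to the filter. Our lower bounds do not exclude convergence in probability.

For even degree, Theorem 3.1 is an existence statement. The polynomials constructed have very high degree, and we do not assert that the expansion itself converges. For $d\ge6$ the construction uses the roughness of the signal and arbitrarily fine sampling. It gives no conclusion for a fixed observation grid.

All results concern the scalar model (1.1) at a fixed time. We have not determined whether $\tau^{-2}\log\Delta$ has a limit, nor how the constants behave as $t\to\infty$.
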